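\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\hy}{\hat y}

\begin{document}

\title{\textbf{Ising Learning Machines Asymptotically Attain\\ the Ideal Limit of Maximal Relevance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relevance $H[E]$ of a learning machine is the entropy of its energy distribution. Duranthon, Marsili and Xie asked how large it can be, at a given resolution, for $n$ Ising spins with couplings $\pm J$. Their best architecture gave about $1.57\log n$. We solve this problem for $n\to\infty$, at any fixed entropy per spin strictly between $0$ and $\log 2$. We prove that {\em i)} the maximal relevance is $2\log n+O(1)$, {\em ii)} when energies are measured at a fixed precision, these machines attain, up to $o(1)$, the largest relevance of {\em any} distribution on $2^n$ states with the same resolution, and {\em iii)} a coefficient of $\log n$ above $3/2$ forces the specific heat to diverge, and this threshold is sharp. The first two results follow from a universality theorem: with $J$ of order $1/n$, the histogram of the energy per spin can approximate any bounded density on $[0,\log 2]$. In particular, a suitably tuned $\pm J$ model can be brought arbitrarily close, in total variation, to Zipf's law on $2^n$ ranks.
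\end{abstract}

\section{Introduction}

Networks of binary units with pairwise interactions are the classical setting for the statistical mechanics of learning \cite{Hopfield,BLM}. One line of work seeks to characterise a good internal representation by its distribution $p(\bs)$ alone \cite{cjmrs,DMX,MR}. It assigns to each state $\bs$ the {\em energy} $E_{\bs}=-\log p(\bs)$, and it considers the {\em resolution} and the {\em relevance}
\begin{equation}
H[\bs]=\langle E\rangle,\qquad H[E]=-\sum_E p(E)\log p(E).
\end{equation}
An Optimal Learning Machine maximises the relevance at a given resolution. If the energy levels can be chosen freely, the optimum has an exponential density of states, of which Zipf's law is the central case \cite{cjmrs}. This is called the {\em ideal limit}. It involves $2^n$ free parameters, whereas a pairwise network has fewer than $n^2$. So it is not clear that such a network can come near it.

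Duranthon, Marsili and Xie \cite{DMX} made the question precise for fully connected Ising models with couplings $\pm J$. For $h_E=H[E]/\log n$ they derived the value $1/2$ for the ferromagnet, and $3/4$ at its critical point. They estimated $1$ for the spin glass, $5/4$ for a star model and $1.57$ for a nested model. From the last example they concluded that a high relevance does not require a critical point. Counting energy levels gives $h_E\le 2$. We know of no later work that narrows this gap.

A related question arises in the debate on criticality in biological data. There, Zipf's law corresponds to an entropy that is linear in the energy over an extensive range \cite{MB}. Fluctuating hidden variables produce this behaviour \cite{SNM,ACL}, but the usual pairwise models do not. Critical mean field ferromagnets and rank one models fall short of it \cite{NNS}. Low rank pairwise models fitted to neural data develop two wells instead \cite{DCMLB}. Pairwise couplings of unequal strengths can give the largest possible variance of the energy \cite{Abiuso}, but they do so with essentially two energy levels, and hence with a small relevance.

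We first show that the $\pm J$ architecture is asymptotically no constraint. It can approximate any bounded density for the energy per spin, down to a precision of order one in the total energy. Hence it attains the ideal limit, as well as $h_E\to2$, at every fixed entropy per spin in $(0,\log2)$. The main ingredient is a rank two model with a circle of phases that have exactly the same free energy but different entropies. We then prove a converse. Away from maximal resolution, a bounded specific heat allows $h_E\to3/2$ and no more, and every machine within $O(1)$ of the optimum has a linear relation between entropy and energy. Section~\ref{results} states the solution, Section~\ref{arch} builds the machines and Section~\ref{need} gives the converse. The remaining proofs are in the appendices.

\section{Relevance and the ideal limit}\label{results}

An {\em Ising learning machine} \cite{DMX} is a distribution on $\{\pm1\}^n$ of the form
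\begin{equation}\label{model}
p(\bs)=\frac1Z e^{JQ(\bs)},\qquad Q(\bs)=\sum_{i<j}A_{ij}s_is_j,\qquad A_{ij}=\pm1,\quad J>0 .
\end{equation}
Its energies lie on a lattice of spacing $2J$ and take at most $n^2$ values, so $H[E]\le2\log n$.

To compare these machines with arbitrary distributions we use, as in \cite{DMX}, the relevance $H_\Delta[E]$ at precision $\Delta$. This is the entropy of the bin $I_k=[(k-\frac12)\Delta,(k+\frac12)\Delta)$ that contains $E$. The {\em histogram} of the energy per spin is the density $f_\Delta(u)=\frac n\Delta\,p(E\in I_k)$, for $nu\in I_k$. Then
\begin{equation}\label{hist}
H_\Delta[E]=\log\frac n\Delta+h[f_\Delta],\qquad h[f]=-\int f\log f .
\end{equation}
For a density $\rho$, let $\rho^{(t)}$ be the density proportional to $e^{tu}\rho(u)$. Let $\rho_0$ be the uniform density on $[0,\log2]$. For $\bar u\in(0,\log2)$ there is a unique $\nu$ such that $\rho_0^{(\nu)}$ has mean $\bar u$, and we set
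\begin{equation}
\Sigma(\bar u)=h[\rho_0^{(\nu)}]=\log\frac{2^\nu-1}{\nu}-\nu\bar u ,
\end{equation}
with the value at $\nu=0$ defined by continuity. This histogram corresponds to the density of states $W(E)\propto e^{(1+\nu/n)E}$ of the ideal limit.

\begin{theorem}[Maximal relevance]\label{opt}
Fix $\bar u\in(0,\log2)$ and $\Delta>0$, and impose $H[\bs]=n\bar u$. As $n\to\infty$,
\begin{align}
\max_{A,J}H[E]&=2\log n+O(1),\label{opt1}\\
\max_{A,J}H_\Delta[E]&=\log\frac n\Delta+\Sigma(\bar u)+o(1).\label{opt2}
\end{align}
The supremum of $H_\Delta[E]$ over all distributions on $2^n$ states with $H[\bs]=n\bar u$ is also given by the right hand side of Eq.~\eqref{opt2}.
\end{theorem}

This is a consequence of a more general statement.

\begin{theorem}[Universality]\label{univ}
Let $\rho$ be a bounded probability density on $[0,\log2]$, and let $\epsilon,T>0$. There are constants $\beta,C$ and sign matrices $A_n$ with the following property. For every $\Delta>0$, all sufficiently large $n$ and all $|t|\le T$, the machine with matrix $A_n$ and $J=\frac\beta n(1-\frac tn)$ satisfies
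\begin{equation}\label{three}
\big\|f_\Delta-\rho^{(t)}\big\|_1\le\epsilon,\qquad
\big|h[f_\Delta]-h[\rho^{(t)}]\big|\le\epsilon,\qquad
\Big|\frac{H[\bs]}n-\int u\rho^{(t)}(u)\,du\Big|\le\epsilon ,
\end{equation}
and $H[E]\ge2\log n-C$.
\end{theorem}

For $\rho=\rho_0$, a single matrix follows the ideal curve over any prescribed compact range of resolutions as $J$ varies. At $t=0$ it reproduces both the exponent and the normalisation of Zipf's law.

\begin{corollary}[Zipf's law]\label{zipf}
For every $\epsilon>0$ there are $\beta$ and sign matrices $A_n$ such that, for $J=\beta/n$ and $n$ large, the ranked probabilities $p_{(1)}\ge p_{(2)}\ge\ldots$ satisfy
\[
\sum_{r=1}^{2^n}\Big|p_{(r)}-\frac{1}{r\,n\log2}\Big|\le\epsilon .
\]
\end{corollary}

Theorem~\ref{opt} and Corollary~\ref{zipf} are deduced from Theorem~\ref{univ} in Appendix~\ref{appIdeal}.

\section{An optimal architecture}\label{arch}

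We first build a model with real couplings out of two independent parts. A small {\em ring} spreads the energy continuously over a narrow but extensive range. A large {\em selector} shifts this range to finitely many prescribed positions. We then replace the real couplings by signs.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We write $S(\mu)$ for the entropy of a spin with mean $\mu$, and $G$ for a standard Gaussian variable independent of everything else. The spins will be divided into {\em cells} of sizes between $g$ and $2g$, where $g=\lfloor n^{3/4}\rfloor$. We denote by $m_i$ the average spin in the cell that contains $i$, and we put $m=(m_i)$.

\subsection{The ring model}

In the classical ring network \cite{ring}, a rotation symmetry produces a circle of phases. The same symmetry gives them all the same entropy. We shall break the symmetry of the entropy while keeping that of the free energy.\footnote{Approximate manifolds of fixed points without symmetry were obtained by training in \cite{DR}. Here the degeneracy has to be exact in the limit, because differences of free energy are multiplied by $n$.}

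Let $\hy_\theta=(\cos\theta,\sin\theta)$. Take radii $r_1,r_2,r_3>0$ and numbers $\varepsilon_1,\varepsilon_2,\varepsilon_3\in(-1,1)$. Define a random pattern $\xi=r_j\hy_\alpha$ by drawing $j$ uniformly, and then $\alpha$ with density $(1+\varepsilon_j\cos2\alpha)/2\pi$. For an even function $f$, put $f_k(r)=\frac1{2\pi}\int_0^{2\pi}f(r\cos\alpha)\cos (k\alpha)\,d\alpha$. Then
\begin{equation}\label{harm}
\E f(\xi\cdot\hy_\theta)=\frac13\sum_jf_0(r_j)+\frac{\cos2\theta}3\sum_j\varepsilon_jf_2(r_j).
\end{equation}
So a single linear condition on the $\varepsilon_j$ removes all the dependence on $\theta$. We apply this to
\[
\chi(x)=x\tanh x,\qquad \psi(x)=\log\cosh x-\tfrac12x\tanh x,\qquad\tau(x)=\tanh^2x .
\]
The map $f\mapsto f_2$ multiplies the Taylor coefficient of $x^{2k}$ by $4^{-k}\binom{2k}{k-1}>0$, for $k\ge1$. The functions $\chi$, $\psi$ and $\chi-\tau-4\psi$ have leading terms $x^2$, $x^4/12$ and $-x^6/15$. Hence $\chi_2,\psi_2,\tau_2$ are linearly independent, and there are three radii at which their values form an invertible matrix. We fix such radii, and then small $\varepsilon_j$ with
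\[
\sum_j\varepsilon_j\psi_2(r_j)=\sum_j\varepsilon_j\tau_2(r_j)=0,\qquad\sum_j\varepsilon_j\chi_2(r_j)\ne0 .
\]
By Eq.~\eqref{harm} there are constants $F_*,\tau_*,b_0$ and $b_2\neq0$ such that, for all $\theta$,
\begin{equation}\label{const}
\E\psi(\xi\cdot\hy_\theta)=F_*,\qquad\E\tau(\xi\cdot\hy_\theta)=\tau_*,\qquad\E\chi(\xi\cdot\hy_\theta)=b_0+b_2\cos2\theta=\hy_\theta\cdot B\hy_\theta .
\end{equation}
Here $B={\rm diag}(b_0+b_2,b_0-b_2)$, which is positive definite because $\chi(x)>0$ for $x\ne0$. The identity for $\tau$ will be needed when we pass to signs. For $y\in\mathbb R^2$, let
\[
\Phi(y)=\E\log\cosh(\xi\cdot y),\qquad F(y)=\Phi(y)-\tfrac12y\cdot By .
\]

\begin{lemma}\label{flat}
The maximum of $F$ is $F_*$, and it is attained exactly on the unit circle. The radial second derivative at $\hy_\theta$, denoted by $-\kappa(\theta)$, is strictly negative.
\end{lemma}

\begin{proof}
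Since $\tanh(x)/x$ decreases for $x>0$, the function $z\mapsto F(\sqrt z\,\hy_\theta)$ is strictly concave. By Eq.~\eqref{const}, its derivative at $z=1$ vanishes, and its value there is $\E\psi(\xi\cdot\hy_\theta)=F_*$. Finally $\kappa(\theta)=\E[x\tanh x-x^2/\cosh^2x]>0$, where $x=\xi\cdot\hy_\theta$.
\end{proof}

By contrast, the entropy per spin varies along the circle:
\begin{equation}\label{utheta}
u(\theta)=\E S\big(\tanh(\xi\cdot\hy_\theta)\big)=\log2+F_*-\tfrac12(b_0+b_2\cos2\theta)\in(0,\log2).
\end{equation}

To obtain a finite system, fix $\delta\in(0,1)$ and let $M=\lfloor\delta n/(3g)\rfloor$. Take $N=3Mg$ spins, in $3M$ cells of size $g$. Spins in cell $(j,k)$, with $j\le3$ and $k\le M$, get the pattern $\xi_i=r_j\hy_\alpha$, where $\alpha+\frac12\varepsilon_j\sin2\alpha=2\pi k/M$. The {\em ring model} is
\begin{equation}
p_R(\bs)=\frac1{Z_R}\exp\Big(\frac{X\cdot B^{-1}X}{2N}\Big),\qquad X=\sum_{i=1}^N\xi_is_i .
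\end{equation}
Its couplings are $\xi_i\cdot B^{-1}\xi_j/N$. Let $E_R=-\log p_R$. The following lemma, like the next three, is proved in Appendix~\ref{appSpin}.

\begin{lemma}\label{ringlemma}
There is a random angle $\theta$, defined jointly with $\bs\sim p_R$, such that:
\begin{itemize}
\item[a)] With probability $1-O(1/n)$, we have $|m_i-\tanh(\xi_i\cdot\hy_\theta)|\le Cn^{-1/4}$ for all $i$.
\item[b)] $\sum_kp_R(\lfloor E_R\rfloor=k)^{3/2}\le Cn^{-1/2}$.
\item[c)] Let $\omega$ be a smooth function on the circle. Reweight the law of $(\bs,\theta)$ by $e^{\omega(\theta)/2}$, and put $w=w_0+\omega(\theta)$. Then $(E_R-w-\sqrt w\,G)/n$ converges in total variation to $\delta u(\Theta)$, where $\Theta$ has density proportional to $\kappa^{-1/2}e^{\omega/2}$. The convergence is uniform for $w_0$ in compact subsets of $(-\min\omega,\infty)$.
\end{itemize}
\end{lemma}

\subsection{The selector model}

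The other $n'=n-N$ spins form a switch with $\ell\ge2$ positions. It is a mean field relative of the two-position switch of \cite{Abiuso}, written with standard quadratic penalties \cite{Lucas}.

Fix $\eta\in(0,1)$ and $\mu_1,\ldots,\mu_\ell\in[0,1]$. Form $\ell+1$ control groups of $\lfloor\eta n'/(\ell+1)\rfloor$ spins each, with average spins $x_0,\ldots,x_\ell$. The remaining spins form a bulk group, with average spin $x_*$. Each group is divided into cells. With $z_k=(x_0+x_k)/2$, let
\[
U(x)=\sum_{k=0}^\ell(1-x_k^2)+\Big(x_0-\sum_{k=1}^\ell z_k\Big)^2+\Big(x_*-\sum_{k=1}^\ell\mu_kz_k\Big)^2 .
\]
On the cube $[-1,1]^{\ell+2}$ we have $U\ge0$, and $U$ vanishes only at $2\ell$ points $\pm x^{(k)}$. The point $x^{(k)}$ has $x_0=x_k=1$, all other controls equal to $-1$, and $x_*=\mu_k$. The {\em selector model} is
\begin{equation}\label{sel}
p_S(\bs)\propto\exp\Big(n'\sum_{k=1}^{\ell}\lambda_kz_k^2-n'\Lambda U(x)\Big),\qquad\lambda_1,\ldots,\lambda_{\ell-1}\in[-1,1],\quad\lambda_\ell=0 .
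\end{equation}
It is a pairwise model without fields. Its couplings are $O(1/n)$, uniformly in $\lambda$. Let $E_S=-\log p_S$.

\begin{lemma}\label{sellemma}
There is a constant $\Lambda$ with the following property. Let $v_S(\bs,\lambda)$ be continuous in $\lambda$ and bounded uniformly in $n$. Then $\lambda=\lambda(n)$ can be chosen so that, under $\tilde p_S\propto p_Se^{v_S/2}$, there are $\ell$ disjoint events with probabilities tending to $1/\ell$, on the $k$-th of which $|E_S/n'-S(\mu_k)|\le3\eta$.
\end{lemma}

\subsection{From real couplings to signs}

Replacing mean field couplings by random ones with the same mean does not change the thermodynamics \cite{BG}. It does change the weights of the phases by factors of order one, which we need to compute. It also spreads the energy over the fine lattice of levels.

Let $p_0\propto\exp(\sum_{i<j}K_{ij}s_is_j)$, with $|K_{ij}|\le\beta/(4n)$. Suppose that $K_{ij}$ depends only on the cells of $i$ and $j$, which also defines $K_{ii}$. Then $E_0=-\log p_0$ is a function of $m$. Fix $c_0>0$ and call $m$ {\em good} if $|m_i|\le1-c_0$ for at least $c_0n$ spins. Define
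\begin{equation}\label{vm}
V(\bs)=\sum_{i<j}\Big(\frac\beta nA_{ij}-K_{ij}\Big)s_is_j,\qquad v(m)=\frac12\sum_{i,j}\Big(\frac{\beta^2}{n^2}-K_{ij}^2\Big)(1-m_i^2m_j^2).
\end{equation}
We always have $0\le v\le\beta^2/2$, and $v\ge c$ for good $m$. Averages over $p_0$ are written $\langle\cdot\rangle_0$.

\begin{lemma}\label{round}
If $m$ is good with $p_0$-probability $1-O(1/n)$, there are sign matrices $A_n$ such that
\begin{gather}
\langle e^{4|V|}\rangle_0\le C,\label{R1}\\
\sum_mp_0(m)\sup_x\Big|p_0(V\le x|m)-\Pr\big(\sqrt{v(m)}\,G\le x\big)\Big|\to0,\label{R2}\\
\sum_mp_0(m)\sum_kp_0(Q=k|m)^2\le C/n.\label{R3}
\end{gather}
\end{lemma}

Put $Y=E_0-V$, so that $\frac\beta nQ=-Y+{\rm const}$ and $|Y|\le Cn$. The machine with $J=\frac\beta n(1-\frac tn)$ is
\begin{equation}\label{pt}
p=\frac{e^{-(1-t/n)Y}}{Z_t}=\frac{p_0\,e^{V+tY/n}}{Z_t},\qquad Z_t=\langle e^{V+tY/n}\rangle_0 .
\end{equation}
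For $|t|\le T$, Eq.~\eqref{R1} and Jensen's inequality give $c\le Z_t\le C$. Hence
\begin{equation}\label{dom}
p\le Ce^Vp_0,\qquad |E-Y|\le C .
\end{equation}

\begin{lemma}\label{transfer}
In the setting of Lemma~\ref{round}, suppose that $\sum_kp_0(\lfloor E_0\rfloor=k)^{3/2}\le CL^{-1/2}$ for some $L=L(n)$. Then, uniformly in $|t|\le T$,
\[
\sum_kp(\lfloor Y\rfloor=k)^{6/5}\le CL^{-1/5},\qquad H[E]\ge\log n+\log L-C .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{univ}}

\paragraph{The parameters.}
With $\xi'$ an independent copy of $\xi$, let
\[
\omega(\theta)=-\tfrac12\E\Big[(\xi\cdot B^{-1}\xi')^2\big(1-\tau(\xi\cdot\hy_\theta)\tau(\xi'\cdot\hy_\theta)\big)\Big].
\]
Let $\phi_\delta$ be the density of $\delta u(\Theta)$ in Lemma~\ref{ringlemma}c). It depends on $\delta$, but not on the selector or on $\beta$. By Eq.~\eqref{utheta} it is supported in $[0,\delta\log2]$ and has only inverse square root singularities, so it belongs to $L^{3/2}$.

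Let $\rho_\delta$ be the density of $(1-\delta)u$, for $u\sim\rho$. As $\delta\to0$, $\rho_\delta*\phi_\delta\to\rho$ in $L^{3/2}$. For fixed $\delta$, the map $P\mapsto P*\phi_\delta$ is continuous from laws on a compact interval, with the weak topology, to $L^{3/2}$. Both facts follow from the continuity of translations in $L^{3/2}$. Choose $\mu_k$ so that $S(\mu_k)$ is the $(k-\frac12)/\ell$ quantile of $\rho$. Given $\epsilon'>0$, we can thus fix $\delta$, and then $\ell$ and $\eta$, so that
\begin{equation}\label{close}
\|P*\phi_\delta-\rho\|_{3/2}\le\epsilon'
\end{equation}
whenever $P$ is the average of $\ell$ laws, the $k$-th of which is supported within $3\eta$ of $(1-\delta)S(\mu_k)$.

Next fix $\Lambda$ by Lemma~\ref{sellemma}, and let $p_0=p_Rp_S$. Fix $\beta$ so that the couplings of $p_0$ satisfy $|K_{ij}|\le\beta/(4n)$ for all $\lambda$. Finally, choose $\lambda$ by applying Lemma~\ref{sellemma} to
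\[
v_S=\frac{\beta^2}2\Big[1-\Big(\delta\tau_*+\frac1n\sum_{i\in\mathcal S}m_i^2\Big)^2\Big]-\frac12\sum_{i,j\in\mathcal S}K_{ij}^2(1-m_i^2m_j^2),
\]
where $\mathcal S$ is the set of selector spins.

\paragraph{The relevance.}
By Lemma~\ref{ringlemma}a), $m$ is good with probability $1-O(1/n)$, for a suitable $c_0$. Take $A_n$ from Lemma~\ref{round}. The energy $E_0=E_R+E_S$ is a sum of independent terms. So Lemma~\ref{ringlemma}b) and Minkowski's inequality give the hypothesis of Lemma~\ref{transfer} with $L=n$. This proves $H[E]\ge2\log n-C$. Together with Eq.~\eqref{dom}, it also shows that the histograms $f_\Delta$ are bounded in $L^{6/5}$. Their supports lie in a fixed bounded interval.

\paragraph{The histogram.}
Let $P_n$ be the law of $E_S/n$ under $\tilde p_S$. By compactness, it suffices to prove Eq.~\eqref{three} along subsequences on which $t=t_n$ converges and $P_n\to P$ weakly. Since $p_S(E_S>n'\log2+x)\le e^{-x}$, the density $P*\phi_\delta$ is supported in $[0,\log2]$. By Lemma~\ref{sellemma} it satisfies Eq.~\eqref{close}.

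By Eq.~\eqref{pt}, the bins of $E$ correspond to intervals $I$ of values of $Y$, whose common length tends to $\Delta$. Let $p^*$ be the machine at $t=0$. Then
\[
Z_0\,p^*(Y\in I)=\big\langle e^V\,\mathbf 1\{E_0-V\in I\}\big\rangle_0 .
\]
We may replace $V$ by $\sqrt{v(m)}\,G$ here, with an error whose absolute sum over $I$ tends to zero. Indeed, values outside $[-R,R]$ contribute at most $Ce^{-3R}$, both before and after the replacement. For given $m$, the values inside $[-R,R]$ reach a bounded number of intervals. On each of them, integration by parts bounds the error by $Ce^R$ times the supremum in Eq.~\eqref{R2}. Now let $n\to\infty$ and then $R\to\infty$.

For any bounded $f$, we have $\E[e^{\sqrt vG}f(\sqrt vG)]=e^{v/2}\E f(v+\sqrt vG)$. So the histogram of $Y$ under $p^*$ is asymptotically that of
\begin{equation}\label{effective}
E_R+E_S-v(m)-\sqrt{v(m)}\,G\qquad\text{under the law proportional to }p_0\,e^{v(m)/2}.
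\end{equation}
The function $v$ could couple the ring to the selector, through the term $(\frac1n\sum_im_i^2)^2$ that arises on expanding Eq.~\eqref{vm}. The second identity in Eq.~\eqref{const} prevents this. On the event of Lemma~\ref{ringlemma}a), the ring contributes $\delta\tau_*+o(1)$ to $\frac1n\sum_im_i^2$, whatever $\theta$ is. Therefore
\[
v(m)=v_S+\omega(\theta)+o(1),
\]
uniformly on that event. The same expansion, with $m_i=\tanh(\xi_i\cdot\hy_\theta)$ on the ring, shows that $v_S+\min\omega\ge c$ for large $n$. Hence replacing $v$ by $v_S+\omega(\theta)$ changes the law \eqref{effective} by $o(1)$ in total variation.

After this replacement, the ring and the selector are independent. Condition on the selector and apply Lemma~\ref{ringlemma}c) with $w_0=v_S$. It follows that the variable \eqref{effective}, divided by $n$, has a law within $o(1)$ of $P_n*\phi_\delta$ in total variation. Averaging over bins of vanishing width preserves $L^1$ limits. So the histogram of $Y/n$ under $p^*$ converges in $L^1$ to $P*\phi_\delta$.

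The ratio $p/p^*\propto e^{t_nY/n}$ is bounded, and it is constant on each $I$ up to a factor $1+O(1/n)$. Also, $E/n$ is the image of $Y/n$ under an affine map that tends to the identity. Hence $f_\Delta\to(P*\phi_\delta)^{(t)}$ in $L^1$, with $t=\lim t_n$. The bounds on the supports and on the $L^{6/5}$ norms imply that the means and the entropies converge as well. The mean of $f_\Delta$ is $H[\bs]/n+O(1/n)$.

Finally, for densities on $[0,\log2]$, the maps $f\mapsto f^{(t)}$ are continuous in $L^{3/2}$, uniformly in $|t|\le T$. The mean and the entropy of $f^{(t)}$ are continuous in the same sense. So Eq.~\eqref{close} implies Eq.~\eqref{three}, provided $\epsilon'$ was chosen small enough in terms of $\rho$, $\epsilon$ and $T$. \qed

\section{A high relevance requires a phase transition}\label{need}

The machines above sit at a point where a continuum of phases coexist. We now show that a singular thermodynamics cannot be avoided. The specific heat per spin is $\Var[E]/n$, where $\Var$ denotes the variance.

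\begin{theorem}\label{conv}
Fix $\gamma\in(0,1)$. In parts i) and iii), consider Ising learning machines with $n\ge2$ and $H[\bs]\le(1-\gamma)n\log2$.
\begin{itemize}
\item[i)] If $h_E\ge3/2+a$ with $a\ge0$, then $\Var[E]/n\ge\gamma^2n^{2a}/6$. If one matrix satisfies these hypotheses for all $J\in[J_1,J_2]$, then $\log(J_2/J_1)\le5\gamma^{-2}n^{-2a}$.
\item[ii)] For every $\bar u\in(0,\log2)$ there are Ising learning machines with $H[\bs]/n\to\bar u$, $\Var[E]/n=O(1)$ and $H[E]=\frac32\log n+O(1)$.
\item[iii)] If $H[E]\ge2\log n-O(1)$ along a sequence of machines, then $c\le nJ\le C$, and every subsequential limit of the law of $E/n$ has a density. If $u$ is in the support of the limit and $\epsilon>0$, then eventually along the subsequence
\[
e^{n(u-2\epsilon)}\le\#\{\bs:|E_{\bs}/n-u|<\epsilon\}\le e^{n(u+\epsilon)} .
\]
\end{itemize}
\end{theorem}

By part {\em i)}, if a sequence of matrices keeps $h_E\ge3/2+a$, with $a>0$, over a fixed range of resolutions, then the entropy per spin crosses that range within a vanishing window of $\log J$. This is a first order transition. In particular, the value $1.57$ estimated in \cite{DMX} for the nested model cannot persist as $n\to\infty$, at a fixed entropy per spin below $\log2$, unless the specific heat diverges.

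\begin{proof}
{\em i)} By Jensen's inequality, $Z\ge2^n$. So $\gamma n\log2\le n\log2-H[\bs]\le J\langle Q\rangle\le Jn^2/2$, which gives $J\ge\gamma/n$. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log[2\pi e(\sigma^2+\frac1{12})]$ \cite{CT}. Since the lattice spacing is $2J$,
\begin{equation}\label{varbound}
e^{2H[E]}\le2\pi e\Big(\frac{n^2\Var[E]}{4\gamma^2}+\frac1{12}\Big).
\end{equation}
This gives the first claim. The second follows by integrating $dH[\bs]/d\log J=-\Var[E]$.

{\em ii)} Let $p_0$ be the mean field ferromagnet in its ordered phase, with spontaneous magnetisation $\mu$ such that $S(\mu)=\bar u$. Stirling's formula gives
\[
p_0\Big(\sum_is_i=k\Big)\le Cn^{-1/2}e^{-c(|k|-n\mu)^2/n}.
\]
Hence $\langle(E_0-n\bar u)^4\rangle_0\le Cn^2$ and $\max_kp_0(\lfloor E_0\rfloor=k)\le Cn^{-1/2}$. For any division into cells, Hoeffding's inequality \cite{Hoeffding} gives $\max_i|m_i|\le(1+\mu)/2$ with probability $1-O(1/n)$. Lemmas~\ref{round} and~\ref{transfer}, with $L=\sqrt n$ and $t=0$, yield $H[E]\ge\frac32\log n-C$. By Eqs.~\eqref{R1}, \eqref{dom} and the Cauchy--Schwarz inequality, $\langle(E-n\bar u)^2\rangle\le Cn$. This controls the resolution and the specific heat, and Eq.~\eqref{varbound} gives the matching upper bound on $H[E]$.

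{\em iii)} A non-negative integer variable of mean $x$ has entropy at most $1+\log(1+x)$. Since $E\ge0$, we get $H[E]\le1+\log(1+n\log2/(2J))$, and so $J\le C/n$. The bound $J\ge\gamma/n$ was shown above.

Let $\mathcal O$ be a finite union of open intervals, of total length $0<|\mathcal O|<\gamma$. For large $n$, at most $n^2|\mathcal O|/\gamma$ levels have $E/n\in\mathcal O$. Conditioning on this event gives
\[
H[E]\le\log2+2\log n-p(E/n\in\mathcal O)\log(\gamma/|\mathcal O|).
\]
Thus any limit law gives $\mathcal O$ a mass of at most $C/\log(\gamma/|\mathcal O|)$. This extends to all open sets of length less than $\gamma$, and it implies absolute continuity. Finally, if $u$ is in the support, the probability that $|E/n-u|<\epsilon$ stays bounded away from zero. Each state in this event has probability between $e^{-n(u+\epsilon)}$ and $e^{-n(u-\epsilon)}$, which gives the count.
\end{proof}

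\section{Conclusion}

At any fixed entropy per spin in $(0,\log2)$, pairwise couplings of a single magnitude suffice to attain the ideal limit of maximal relevance as $n\to\infty$. The ring shows how this happens. Its angle acts like the hidden variable of \cite{SNM,ACL}, but it is generated by the interactions themselves.

Ref.~\cite{DMX} suggested that sub-extensive features can raise the relevance without a critical point. Theorem~\ref{conv} confirms this up to $h_E=3/2$. Below maximal resolution, a larger exponent requires a diverging specific heat.

Our results concern what the architecture can represent. The machines are finely tuned, $\beta$ depends on the accuracy required, and the additive constant in Eq.~\eqref{opt1} is not determined. Whether training on structured data finds such machines remains open.

\appendix

\section{The ideal limit and Zipf's law}\label{appIdeal}

\paragraph{Proof of Theorem~\ref{opt}.}
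Any distribution on $2^n$ states has $p(E>n\log2+x)\le e^{-x}$, so $\langle(E-n\log2)_+\rangle\le1$. Give the bins $k\ge0$ the weights
\[
\exp\big(\nu k\Delta/n-(k\Delta-n\log2)_+/\sqrt n\big).
\]
Their sum is $\frac n\Delta\big(\frac{2^\nu-1}\nu+o(1)\big)$. Gibbs' inequality with these weights gives $H_\Delta[E]\le\log(n/\Delta)+\Sigma(\bar u)+o(1)$, uniformly over all distributions with $\langle E\rangle=n\bar u$. We already know that $H[E]\le2\log n$ for Ising machines.

For the lower bounds, fix $d\in(0,1)$. The mean of $\rho_0^{(t)}$ is strictly increasing in $t$. Choose $\epsilon<d$ so that the means at $t=\nu\pm d$ differ from $\bar u$ by more than $\epsilon$. Apply Theorem~\ref{univ} with $\rho=\rho_0$ and $T=|\nu|+1$. Since $H[\bs]$ is continuous in $t$, it equals $n\bar u$ at some $t$ with $|t-\nu|\le d$. At this point $H[E]\ge2\log n-C$, which proves Eq.~\eqref{opt1}. Also $H_\Delta[E]\ge\log(n/\Delta)+h[\rho_0^{(t)}]-d$, by Eq.~\eqref{hist}. Letting $d\to0$ after $n\to\infty$ proves Eq.~\eqref{opt2} and the last claim. \qed

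\paragraph{Proof of Corollary~\ref{zipf}.}
Let $z_r=1/(r\mathsf H)$, with $\mathsf H=\sum_{r\le2^n}1/r=n\log2+O(1)$. Under $z$, every bin with centre in $[\sqrt n,n\log2-\Delta]$ has mass $(\Delta+o(1))/\mathsf H$. So the histogram of $z$ tends to $\rho_0$ in $L^1$. Take $p$ from Theorem~\ref{univ}, with $\rho=\rho_0$, $t=0$ and accuracy $\epsilon/2$. The bin masses of $p$ and $z$ then differ by at most $\epsilon/2+o(1)$ in $\ell^1$.

Let $\Delta=\min(1,\epsilon/10)$. In both distributions, replace every probability in bin $k$ by $e^{-k\Delta}$. This changes each of them by at most $\Delta$ in $\ell^1$. Match as many states as possible within each bin, and match the rest arbitrarily. The distance between the rounded vectors is then at most the distance between their bin masses. Hence this matching puts $p$ within $\epsilon/2+4\Delta+o(1)$ of $z$. Sorting both vectors does not increase the $\ell^1$ distance, and replacing $\mathsf H$ by $n\log2$ costs $o(1)$. \qed

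\section{The ring, the selector and the signs}\label{appSpin}

\paragraph{The ring model: proof of Lemma~\ref{ringlemma}.}
Let $\Phi_N(y)=\frac1N\sum_i\log\cosh(\xi_i\cdot y)$. For each $j$, the sum over cells is the rectangle rule for a smooth periodic function of $k/M$. Its error decays faster than any power of $M\asymp n^{1/4}$. So $\Phi_N=\Phi+O(n^{-2})$ in $C^2$, on compact sets.

Given $\bs$, let $y$ be Gaussian with mean $\bar y=B^{-1}X/N$ and covariance $B^{-1}/N$. The joint law is proportional to $\exp(y\cdot X-\frac N2y\cdot By)$. Hence, given $y$, the spins are independent with means $\tanh(\xi_i\cdot y)$. The density $\pi_N$ of $y$ is proportional to $\exp\big(N[\Phi_N(y)-\frac12y\cdot By]\big)$. Lemma~\ref{flat}, together with $\Phi_N(y)\le C|y|$ for large $y$, gives
\begin{equation}\label{piN}
\pi_N(y)\le C\sqrt Ne^{-cN(|y|-1)^2},\qquad\frac1N\log Z_R\to\log2+F_* .
\end{equation}
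Write $y=(1+\zeta/\sqrt N)\hy_\theta$. This defines $\theta$. By Laplace's method, the density of $(\theta,\zeta)$ converges pointwise to the density proportional to $e^{-\kappa(\theta)\zeta^2/2}$. Part {\em a)} follows from Eq.~\eqref{piN} and from Hoeffding's inequality in each cell, given $y$.

For $|y|\le R$ and $k\in\mathbb R^2$ with $|k|\le R$, we have for large $N$
\begin{equation}\label{cf}
\big|\E[e^{{\rm i}k\cdot X}|y]\big|^2=\prod_i\Big(1-\frac{\sin^2(k\cdot\xi_i)}{\cosh^2(\xi_i\cdot y)}\Big)\le e^{-c_RN|k|^2}.
\end{equation}
Indeed, $\E\sin^2(k\cdot\xi)/|k|^2$ is bounded below on $0<|k|\le R$, because the direction of $\xi$ has a positive density. The averages over $i$ converge to it uniformly in $k$, because the functions $\xi\mapsto\sin^2(k\cdot\xi)/|k|^2$ are uniformly Lipschitz on bounded sets.

{\em b)} Esseen's inequality \cite{TV} bounds the probability of a unit disc by a constant times the integral of the modulus of the characteristic function over $|k|\le1$. With Eq.~\eqref{cf}, it gives $\Pr(|\bar y-y|\le1/N\,|\,y)\le C/N$ for bounded $y$. Only bounded $y$ matter, since $\bar y$ is bounded. When $|\bar y-y|\le1/N$, the density of $y$ given $\bs$ is at least $cN$. By Bayes' rule, for every point $y$,
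\[
p_R(|\bar y-y|\le1/N)\le C\pi_N(y)/N^2 .
\]
Let $y'$ be $\bar y$ plus an independent uniform point of the disc of radius $1/N$. We have shown that $y'$ has density at most $C\pi_N$. For uniform $\theta$, the variable $\frac12r^2(b_0+b_2\cos2\theta)$ has an arcsine density of $L^{3/2}$ norm $Cr^{-2/3}$, because $b_2\ne0$. Integrate over $r$, using Eq.~\eqref{piN} and Minkowski's inequality. The density of $\frac12y'\cdot By'$ is then bounded in $L^{3/2}$. By H\"older's inequality, its masses on consecutive intervals of length $1/N$, raised to the power $3/2$, sum to at most $CN^{-1/2}$. The claim follows because $E_R=\log Z_R-\frac N2y'\cdot By'+O(1)$.

{\em c)} It suffices to treat a convergent sequence of values of $w_0$. We use the standard smoothing argument for local limit theorems. Let $\Xi$ be an independent random vector whose characteristic function has compact support. Replace $X$ by $X+\sigma\Xi$ in the formula for $E_R$. Since $|X|\le CN$, this changes $E_R$ by at most $C(\sigma|\Xi|+\sigma^2|\Xi|^2)$. Because of the Gaussian term $\sqrt wG$, the resulting change in total variation tends to zero with $\sigma$, uniformly in $n$. So we may work with a fixed $\sigma>0$.

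Let $\Gamma=(X+\sigma\Xi-N\nabla\Phi_N(y))/\sqrt N$, and fix $(\theta,\zeta)$. By the central limit theorem, the conditional characteristic function of $\Gamma$ converges to that of a centred Gaussian with covariance $\nabla^2\Phi(\hy_\theta)$. By Eq.~\eqref{cf} and the choice of $\Xi$, it is bounded by $e^{-c|k|^2}$. So the conditional density converges, by Fourier inversion. Scheff\'e's lemma shows that the reweighted law of $(\theta,\zeta,\Gamma,G)$ converges in total variation. The limit has a continuous density, and its angle has the law of $\Theta$. We may therefore use the limit law in place of the actual one.

The variable of interest is
\[
T_n=\frac{\log Z_R}n-\frac N{2n}\,x\cdot B^{-1}x-\frac{w+\sqrt wG}n,\qquad x=\nabla\Phi_N\big((1+\zeta/\sqrt N)\hy_\theta\big)+\frac\Gamma{\sqrt N}.
\]
Lemma~\ref{flat} gives $\nabla\Phi(\hy_\theta)=B\hy_\theta$. So for fixed $(\zeta,\Gamma,G)$, we have $T_n\to\delta u(\theta)$ in $C^1$, as functions of $\theta$. The derivative $u'$ has four zeros. Remove small arcs around them. On the remaining arcs, $T_n$ is eventually monotone, and the densities of its images converge in $L^1$ by the change of variables formula. Shrinking the removed arcs and integrating over $(\zeta,\Gamma,G)$ completes the proof. \qed

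\paragraph{The selector model: proof of Lemma~\ref{sellemma}.}
Choose disjoint neighbourhoods $\mathcal N_k$ of $\{\pm x^{(k)}\}$, open in the cube, on which
\[
|z_k^2-1|+\sum_{j\ne k}z_j^2\le0.1,\qquad|S(x_*)-S(\mu_k)|\le\eta .
\]
Choose $\Lambda$ so that $\Lambda U\ge\ell+1$ outside them. Let $\mathcal Z_k$ be the sum over $x\in\mathcal N_k$ of the weights in Eq.~\eqref{sel}, multiplied by $e^{v_S/2}$. Keep one configuration closest to $x^{(k)}$ for a lower bound, and count all $2^{n'}$ configurations for an upper bound. This gives
\[
\lambda_k-o(1)\le\frac1{n'}\log\mathcal Z_k\le\lambda_k+0.1+\log2+o(1),
\]
uniformly in $\lambda$. The total weight outside the neighbourhoods is at most $Ce^{n'(\log2-2)}$, which is negligible compared with $\mathcal Z_\ell$.

Since $0.1+\log2<1$, the continuous function $\log(\mathcal Z_k/\mathcal Z_\ell)$ is positive on the face $\lambda_k=1$ and negative on the face $\lambda_k=-1$, for each $k<\ell$ and large $n$. The Poincar\'e--Miranda theorem \cite{Kulpa} states that such functions have a common zero in the cube $[-1,1]^{\ell-1}$. At this zero, $\tilde p_S(\mathcal N_k)\to1/\ell$.

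The vector $x$ takes polynomially many values, so $-\log p_S(x)\le\sqrt n$ with probability tending to one. This holds under $p_S$, and hence under $\tilde p_S$. Now $E_S$ equals $-\log p_S(x)$ plus the logarithm of the number of configurations with that value of $x$. The control groups hold at most a fraction $\eta$ of the spins. So Stirling's formula gives $|E_S/n'-S(x_*)|\le\eta\log2+o(1)$ on this event. Its intersections with the $\mathcal N_k$ are the required events. \qed

\paragraph{The signs: proof of Lemma~\ref{round}.}
Write $J=\beta/n$. For cells $a\le b$, the {\em block} $ab$ is the set of pairs of spins with one member in $a$ and the other in $b$. There are $O(\sqrt n)$ blocks, of sizes $L_{ab}\asymp n^{3/2}$. Let $W_{ab}$ be a possible average of $L_{ab}$ signs that is within $1/L_{ab}$ of $K_{ab}/J$. Then $|W_{ab}|\le1/2$. Independently in each block, draw the signs uniformly among those with average $W_{ab}$. In this proof, $\E$ refers to this choice. We bound the expectations of the left hand sides of Eqs.~\eqref{R1}--\eqref{R3}. By Markov's inequality, some matrix makes all three at most four times their expectations.

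For every $\bs$, we have $V=\sum_{a\le b}V_{ab}+O(n^{-1/2})$, where $V_{ab}$ is the sum of $J(A_{ij}-W_{ab})s_is_j$ over the block. These terms are independent and centred. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement \cite{Hoeffding}. Hence
\[
\E e^{xV_{ab}}\le e^{2x^2J^2L_{ab}} .
\]
This gives Eq.~\eqref{R1}. It also gives $\sum\E|V_{ab}|^3=O(n^{-1/4})$ and $\sum_a\E V_{aa}^2=O(n^{-1/4})$.

Vectors $m$ that are not good contribute $O(1/n)$ to Eqs.~\eqref{R2} and \eqref{R3}. So fix a good $m$, and draw $\bs,\bs'$ independently from the uniform law $p_0(\cdot|m)$. Let $q_a$ be the average of $s_is_i'$ over cell $a$. By Hoeffding's inequality, outside an event of probability $O(1/n)$,
\begin{equation}\label{overlap}
\max_a|q_a-m_a^2|\le n^{-1/4}.
\end{equation}
Two distinct signs in a block have covariance $-(1-W_{ab}^2)/(L_{ab}-1)$. Therefore, for $a<b$,
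\[
\E\,V_{ab}(\bs)V_{ab}(\bs')=J^2(1-W_{ab}^2)\frac{L_{ab}^2}{L_{ab}-1}\,(q_aq_b-m_a^2m_b^2),
\]
and the variance is obtained by setting $q_a=q_b=1$. Under Eq.~\eqref{overlap}, $V(\bs)$ and $V(\bs')$ thus have variances $v(m)+o(1)$ and covariance $o(1)$. By Lyapunov's central limit theorem they are asymptotically independent Gaussians, uniformly in good $m$ and in such pairs $\bs,\bs'$. This determines the first two moments of $p_0(V\le x|m)$, and it shows that $p_0(V\le x|m)-\Pr(\sqrt{v(m)}G\le x)\to0$ in $L^2$. Monotonicity and a finite grid of values of $x$ give Eq.~\eqref{R2}.

For Eq.~\eqref{R3} we must show that, under Eq.~\eqref{overlap}, $Q(\bs)=Q(\bs')$ has probability $O(1/n)$. There are at least $cn^{1/4}$ cells with $|m_a|\le1-c_0$. In each of them, choose at least $cg$ disjoint pairs $(i,i')$ with $s_i=s_i'$ and $s_{i'}=-s_{i'}'$. For any two such cells $a<b$, each chosen pair in $a$ and each $j$ in $b$, link the entries $A_{ij}$ and $A_{i'j}$. The links are disjoint, and the law of $A$ is invariant under exchanging the two entries of any link.

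Call a link active if its entries differ. This has probability at least $(1-W_{ab}^2)/2\ge3/8$. By Hoeffding's inequality over the independent blocks, at least $cn^2$ links are active, except with probability $e^{-c\sqrt n}$. Exactly one entry of each link contributes to $Q(\bs)-Q(\bs')$, so exchanging the entries of an active link changes this difference by $\pm4$. Condition on everything except the order within the active links. Then $Q(\bs)-Q(\bs')$ is a constant plus four times a fair binomial variable with at least $cn^2$ trials. It vanishes with probability at most $C/n$. \qed

\paragraph{The relevance: proof of Lemma~\ref{transfer}.}
Let $a^{(j)}_k=p_0(\lfloor E_0\rfloor=k,\lfloor V\rfloor=j)$. Eq.~\eqref{R1} gives $\|a^{(j)}\|_1\le Ce^{-4|j|}$, and the hypothesis gives $\|a^{(j)}\|_{3/2}\le CL^{-1/3}$. By H\"older's inequality,
\[
\|a^{(j)}\|_{6/5}\le\|a^{(j)}\|_1^{1/2}\|a^{(j)}\|_{3/2}^{1/2}\le Ce^{-2|j|}L^{-1/6}.
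\]
On the event that defines $a^{(j)}_k$, we have $\lfloor Y\rfloor\in\{k-j-1,k-j\}$ and $p\le Ce^jp_0$. Summing the norms over $j$ proves the first claim. The Shannon entropy is at least the R\'enyi entropy of order $6/5$, so $H[\lfloor Y\rfloor]\ge\log L-C$.

All entropies here refer to $p$. Since $\lfloor Y\rfloor$ is a function of $Q$, and conditioning reduces entropy,
\[
H[E]=H[Q]\ge H[\lfloor Y\rfloor]+H[Q\,|\,\lfloor Y\rfloor,m]=H[\lfloor Y\rfloor]+H[Q|m]-H[\lfloor Y\rfloor\,|\,m].
\]
By Eqs.~\eqref{R1} and \eqref{dom}, $\langle|V|\rangle\le C$. So the integer $\lfloor Y\rfloor-\lfloor E_0\rfloor$ has a bounded absolute mean, and hence a bounded entropy. As $E_0$ is a function of $m$, this gives $H[\lfloor Y\rfloor\,|\,m]\le C$. The relative entropy $D=\langle\log(p/p_0)\rangle\le C+\langle V\rangle$ is bounded as well. Finally,
\[
-H[Q|m]=\Big\langle\log\frac{p(Q|m)}{p_0(Q|m)}\Big\rangle+\langle\log p_0(Q|m)\rangle\le2D+\log\langle p_0(Q|m)\rangle_0\le C-\log n .
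\]
The first average is at most $D$, by the chain rule and the data processing inequality. The second is bounded using $\langle f\rangle\le D+\log\langle e^f\rangle_0$. The last step is Eq.~\eqref{R3}. Adding the three estimates proves the second claim. \qed

\end{document}
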